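\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\osubw}{\omega\text{-}\mathsf{subw}}
\newcommand{\tsubw}{\tau\text{-}\mathsf{subw}}
\newcommand{\ED}{\Gamma\cap\mathsf{ED}}
\newcommand{\EMM}{\mathsf{EMM}}
\newcommand{\ETP}{\mathsf{ETP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cd}{\text{ :- }}
\newcommand{\romega}{\overline\omega}

\title{Table Products meet the Submodular Width:\\
Beating the AGM Exponent Whenever It Exceeds One}
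\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can a fixed Boolean conjunctive query $Q$ be answered on a database of size $N$? By combining joins with square matrix multiplication, Abo Khamis, Hu and Suciu obtained the exponent $\osubw(Q)$. For many queries, including all those in which every three variables share an atom, this exponent equals the fractional edge cover number $\rho^*(Q)$, the exponent of the AGM bound, whatever the value of $\omega$.

We define the \emph{$\tau$-submodular width} and answer every $Q$ deterministically in time $O(N^{\tsubw(Q)+\eps})$, for every $\eps>0$. The new width never exceeds $\osubw(Q)$, and it is \emph{strictly smaller than $\rho^*(Q)$ for every query with $\rho^*(Q)>1$}. Thus the exponent improves whenever $\osubw(Q)=\rho^*(Q)>1$, and we give further separations outside this class. For every query with $\rho^*(Q)>1$ we also count the satisfying assignments in time $O(N^{\rho^*(Q)-\eps})$, for a very small $\eps>0$ that depends on $Q$. The main ingredient extends the recent hyperclique algorithms from grids to Cartesian products of arbitrary lists.
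\end{abstract}

\section{Introduction}

A \emph{Boolean conjunctive query}, or \emph{query}, asks whether a collection of relations has a common satisfying assignment:
\[
Q()\cd\bigwedge_{R(\bm Z)\in\mathsf{atoms}(Q)}R(\bm Z).
\]
We work in data complexity: $Q$ is fixed, and $N$ is the number of input tuples. The aim is one algorithm that applies to all queries and has as small an exponent as possible.

\subsection{Background}

\subsubsection{Combinatorial Join Algorithms}
A query has at most $N^{\rho^*(Q)}$ satisfying assignments, where $\rho^*$ is the fractional edge cover number. This is the AGM bound~\cite{AGM}, and worst-case optimal joins list the assignments within it~\cite{NPRR}. Partitioning the data and choosing a tree decomposition for each part lowers the Boolean exponent to the submodular width $\subw(Q)$~\cite{Marx,PANDA,Jaguar,Guanaco}.

\subsubsection{Algebraic Join Algorithms}
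Fast matrix multiplication (MM) beats the submodular width for some queries, such as the triangle~\cite{AYZ}. Abo Khamis, Hu and Suciu~\cite{AHS} turned this into a general theorem. If $n\times n$ matrices can be multiplied in time $O(n^\omega)$ with $\omega$ rational, then every query can be answered in time $O(N^{\osubw(Q)}\log^2N)$, where
\[
\osubw(Q)\le\subw(Q)\le\rho^*(Q).
\]
Their plans use MM when the relations around a variable fit into two matrices. This brings no gain for a \emph{3-covered} query, one in which every set of at most three variables lies in an atom. For those queries all three numbers coincide (Proposition~\ref{prop:covered}).

Hyperclique queries of arity at least three are the standard examples. Their hardness was conjectured until three recent papers refuted it~\cite{Fischer,ALPPW,CIMY}. Bringmann and Gorbachev~\cite{BG} simplified and extended these algorithms. In particular, they list the $t$ hypercliques of size $k$ in an $h$-uniform hypergraph with $N$ hyperedges in time $\tilde O(N^{k/h-\eps}+t)$, where $k>h\geq 2$ and $k/h=\rho^*$.

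The computation behind these results takes place on a grid, in which each relation misses an entire coordinate. The hard instances of other queries need not look like that. For $m\ge3$, consider
\begin{equation}\label{eq:Qm}
Q_m()\cd R(X_1,\dots,X_m)\wedge S(Y_1,\dots,Y_m)\wedge\bigwedge_{\bm Z}T_{\bm Z}(\bm Z),
\end{equation}
where $\bm Z$ ranges over the three-element sets containing both an $X_i$ and a $Y_j$. This query asks for a tuple of $R$ and a tuple of $S$ that pass a fixed number of ternary tests. It is 3-covered and has $\rho^*=2$. The lists $R$ and $S$ can be arbitrary, very sparse subsets of a grid. We know of no earlier algorithm with exponent below $2$ for every $m$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
\hline
\bf Query & \bf $\osubw$~\cite{AHS} & \bf $\tsubw$ & \bf Reference\\\hline\hline
Arbitrary & $\osubw$ & $\le\osubw$ & Proposition~\ref{prop:compare}\\\hline
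Arbitrary with $\rho^*>1$ & $\le\rho^*$ & $<\rho^*$ & Theorem~\ref{thm:agm}\\\hline
3-covered with $\rho^*>1$ & $\rho^*$ & $<\rho^*$ & Proposition~\ref{prop:covered}\\\hline
$Q_m$ from Eq.~\eqref{eq:Qm} & $2$ & $<2$ & Proposition~\ref{prop:covered}\\\hline
Chordal graph $\mathcal K_k$, $k\ge4$ & $k/2$ & $<k/2$ & Proposition~\ref{prop:chordal}\\\hline
3-pyramid & $14/9>1.555$ & $<1.547$ & Proposition~\ref{prop:pyramid}\\\hline
\end{tabular}
\caption{The two exponents. The last row uses the current MM bounds on both sides: $9/4$ for square matrices~\cite{OpenAI} and Theorem~\ref{thm:rect} for rectangular ones. The other rows hold for every value of $\omega$.}
\label{tab}
\end{table}

\subsection{Our Contributions}
Table~\ref{tab} summarizes the comparison with~\cite{AHS}.
\begin{itemize}
\item We define a width $\tsubw(Q)\le\osubw(Q)$ and answer every query in time $O(N^{\tsubw(Q)+\eps})$, for every $\eps>0$ (Theorem~\ref{thm:main}). Its plans use a single operation, the \emph{table product}, which includes for-loops, rectangular MM and the higher-dimensional products behind the hyperclique algorithms.
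\item We prove that $\tsubw(Q)<\rho^*(Q)$ whenever $\rho^*(Q)>1$ (Theorem~\ref{thm:agm}). For the same queries we count all satisfying assignments with exponent below $\rho^*(Q)$ (Theorem~\ref{thm:count}). The hypothesis says only that no atom contains all variables. It cannot be dropped, because the input must be read.
\item These savings come from a new algorithm for table products (Theorem~\ref{thm:compress}). It sums a product of table lookups over a Cartesian product of arbitrary lists, in time polynomially smaller than the number of terms. It applies if each table is polynomially smaller than the lists in at least two directions. For each direction, one more table may be smaller in that direction alone.
\end{itemize}
The savings in the exponent are very small, and we do not prove a strict improvement for every cyclic query. Where the two widths agree, our overhead $N^\eps$ is larger than the overhead $\log^2N$ of~\cite{AHS}.

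\subsection{Paper Outline}
Section~\ref{sec:overview} explains the ideas on $Q_m$, and Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:def} defines the width. Section~\ref{sec:examples} bounds it for classes of queries, with some proofs in Appendix~\ref{app}. Section~\ref{sec:products} contains the table product algorithm and Section~\ref{sec:algo} the query algorithms. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open problems.

\section{Overview}\label{sec:overview}

\subsection{Q1: Which operation should replace MM?}
Suppose that $|R|=|S|=N$ in $Q_m$, and that each variable takes $N^{1/3}$ values. The number of satisfying assignments has the form
\[
\sum_{p\in R}\sum_{z\in S}\prod_i H_i\bigl(f_i(p),g_i(z)\bigr),
\]
where $f_i$ and $g_i$ are projections with at most $N^{2/3}$ values. Each table $H_i$ is therefore \emph{compressed} in both directions. We take sums of this kind as our basic operation. The difficulty is that the maps $f_i$ are unrelated to each other, so a product of several tables need not be compressed at all.

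\subsection{Q2: Why can we avoid visiting all pairs?}
Divide the tables into two groups, with products $\mathsf S$ and $\mathsf H$. For any set $t\subseteq R$, which we call a bucket,
\begin{equation}\label{eq:idea}
\sum_{p\in t}\mathsf S(p,z)\mathsf H(p,z)
=\Bigl(\sum_{p\in t}\mathsf S(p,z)\Bigr)\Bigl(\sum_{p\in t}\mathsf H(p,z)\Bigr)
-\sum_{\substack{p,p'\in t\\p\ne p'}}\mathsf S(p,z)\mathsf H(p',z).
\end{equation}
The first term separates the groups. Its first sum will be a dense matrix product. Its second sum will be computed by induction, using the fact that the tables in $\mathsf H$ are also compressed in the $z$ direction.

The last term is a slightly larger instance of the original problem, indexed by pairs $(p,p')$. Take a table from each group, with maps $f$ and $f'$, and write $f(p)$ as a string with a constant number of digits. Using the shy hash functions of~\cite{BG}, we choose buckets so that in the last term $f'(p')$ leaves few possibilities for one digit of $f(p)$. We then apply Eq.~\eqref{eq:idea} to the last term itself, once for each remaining digit. At the end, the pair $(f(p),f'(p'))$ takes few values, so the two tables merge into one compressed table.

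\subsection{Q3: Why does this apply to every query?}
Nested loops already beat the AGM exponent unless the inequality behind the AGM bound is nearly tight. If it is, the variables fall into independent blocks, each carrying at most about $N^{\rho^*-1}$ tuples. Every atom is smaller than the product of the blocks by a factor of about $N^{\rho^*-1}$ or more. Hence it misses a whole block or is compressed in two blocks. The table product algorithm handles both cases.

\section{Preliminaries}\label{sec:prelims}

Algorithms are deterministic and run on a word RAM with $\Theta(\log N)$-bit words. Table entries are integers with $O(\log N)$ bits. We write $[n]=\{1,\dots,n\}$.

\subsection{Hypergraphs and Variable Elimination}
We identify $Q$ with its hypergraph $\HH=(\VV,\EE)$. Here $\VV\ne\emptyset$, and every variable lies in a hyperedge. Atoms on the same variables are intersected. The number $\rho^*$ is the minimum of $\sum_{\bm Z\in\EE}\lambda_{\bm Z}$ over all $\lambda\ge0$ with $\sum_{\bm Z\ni X}\lambda_{\bm Z}\ge1$ for every variable $X$.

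For $\bm X\subseteq\VV$, let $\partial(\bm X)$ be the set of hyperedges that meet $\bm X$, and let $U(\bm X)$ be their union. \emph{Eliminating} $\bm X$ deletes these variables and replaces $\partial(\bm X)$ by the hyperedge $U(\bm X)\setminus\bm X$. An \emph{elimination order} is an ordered partition $\sigma=(\bm X_1,\bm X_2,\dots)$ of $\VV$ into nonempty sets. We write $\HH_i^\sigma$ for the hypergraph just before $\bm X_i$ is eliminated, and $U_i^\sigma$ for $U(\bm X_i)$ in that hypergraph.

\subsection{Matrix Products}
Let $\romega(a,b,c)$ be the exponent of multiplying integer matrices with dimensions $N^a,N^b,N^c$. It is symmetric in its arguments. Cutting the matrices into square blocks gives
\[
\romega(a,b,c)\le\omega^\square(a,b,c):=a+b+c-(3-\omega)\min(a,b,c).
\]
We use the following result as a black box. For $u\in[n]^c$, let $u_{-l}$ be $u$ without its $l$th coordinate.

\begin{theorem}[{\cite{ALPPW}; \cite[Theorem 1.1 and Section 1.1.1]{BG}}]\label{thm:wise}
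For every $c\ge2$ there is $\alpha_c\in(0,1]$ with the following property. Given integer arrays $A_1,\dots,A_{c-1}$ indexed by $[n]^{c-1}$, the values $\sum_{u_c\in[n]}\prod_{l<c}A_l(u_{-l})$, for all $u_{-c}\in[n]^{c-1}$, can be computed in total time $O(n^{c-\alpha_c})$.
\end{theorem}
This is the $(c-1)$-wise matrix product. The case $c=2$ is trivial, and $c=3$ is MM. The next bound is needed only for the 3-pyramid.

\begin{theorem}[{\cite[Theorem 1.1]{Uz}; see also \cite[Theorem 2.2]{BG}}]\label{thm:rect}
If $a\ge b\ge c>ab/(a+b)>0$, then
$\romega(a,b,c)\le\frac{a+b+c}2+\frac14\bigl(\frac{ab}c+\frac{ac}b+\frac{bc}a\bigr)$.
\end{theorem}

\subsection{The $\omega$-Submodular Width}
A \emph{polymatroid} is a monotone submodular function $h:2^\VV\to\mathbb R_+$ with $h(\emptyset)=0$. We write unions by juxtaposition and put $h(\bm Y|\bm X)=h(\bm X\bm Y)-h(\bm X)$. Let $\ED$ be the set of polymatroids with $h(\bm Z)\le1$ for all $\bm Z\in\EE$. It is compact, and its members satisfy $h(\VV)\le\rho^*$. Following~\cite{AHS},
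\[
\subw(\HH)=\max_{h\in\ED}\min_\sigma\max_i h(U_i^\sigma),\qquad
\osubw(\HH)=\max_{h\in\ED}\min_\sigma\max_i\min\bigl(h(U_i^\sigma),\EMM_i^\sigma\bigr).
\]
We need only one property of $\EMM_i^\sigma$. It is a minimum of terms
\begin{equation}\label{eq:mm}
h(\bm G)+\omega^\square\bigl(h(\bm X_i|\bm G),\,h(\bm Y|\bm G),\,h(\bm Z|\bm G)\bigr),
\end{equation}
where $\bm G,\bm X_i,\bm Y,\bm Z$ partition $U_i^\sigma$ and each hyperedge in $\partial(\bm X_i)$ lies in $\bm G\bm X_i\bm Y$ or in $\bm G\bm X_i\bm Z$.

\section{The $\tau$-Submodular Width: Formal Definition}\label{sec:def}

\subsection{Table products and their exponent}

\begin{definition}[Table product]
A \emph{table product} consists of finite sets $P_1,\dots,P_c$, called \emph{directions}, and $m$ \emph{factors}. Factor $i$ consists of maps $f_{ij}:P_j\to[n_{ij}]$ and an integer table $F_i$ indexed by $\prod_j[n_{ij}]$. The \emph{value} of the product is
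\[
\Phi=\sum_{p\in P_1\times\dots\times P_c}\ \prod_{i=1}^mF_i\bigl(f_{i1}(p_1),\dots,f_{ic}(p_c)\bigr).
\]
The \emph{marginal} of factor $i$ is the table of partial derivatives $\partial\Phi/\partial F_i(u)$. Its entry at $u$ sums the product of the other factors over all $p$ that factor $i$ maps to $u$. To \emph{solve} the product is to compute $\Phi$ and all marginals.
\end{definition}

\begin{definition}[The exponent $\tau$]
A \emph{shape} is a pair $x\in\mathbb R_+^c$, $y\in\mathbb R_+^{m\times c}$ with $y_{ij}\le x_j$. Its exponent $\tau(x,y)$ is the infimum of the numbers
$t\ge\max(\max_jx_j,\max_i\sum_jy_{ij})$
such that all table products with $|P_j|\le N^{x_j}$ and $n_{ij}\le N^{y_{ij}}$ can be solved in time $O(N^t)$.
\end{definition}

\begin{lemma}\label{lem:robust}
Let $t>\tau(x,y)$ and $\zeta\ge0$. Table products with $|P_j|\le N^{x_j+\zeta}$ and $n_{ij}\le N^{y_{ij}+\zeta}$ can be solved in time $O(N^{t+c(m+1)\zeta})$. In particular, $\tau$ is continuous for fixed $c$ and $m$.
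\end{lemma}
\begin{proof}
Cut each $[n_{ij}]$ into $O(N^\zeta)$ intervals of length at most $N^{y_{ij}}$. Partition $P_j$ by the intervals into which its $m$ maps fall, and cut each part into $O(N^\zeta)$ pieces of size at most $N^{x_j}$. Each choice of one piece per direction is a product of shape $(x,y)$. Add up their values and marginals.
\end{proof}

\begin{proposition}\label{prop:basic}
Always $\tau(x,y)\le\sum_jx_j$. If $c=m=3$ and $y_{11}=y_{22}=y_{33}=0$, then $\tau(x,y)\le\romega(x_1,x_2,x_3)$.
\end{proposition}
\begin{proof}
The first bound is enumeration. For the second, expand factor $j$ into a matrix indexed by the two directions other than $j$. Each marginal is obtained by multiplying the other two matrices and adding up entries.
\end{proof}

Call factor $i$ \emph{compressed in direction $j$} if $y_{ij}<x_j$. Our main technical result, proved in Section~\ref{sec:products}, is the following bound.

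\begin{theorem}[Compressed table products]\label{thm:compress}
Let $(x,y)$ be a shape with $c\ge2$ and all $x_j>0$. Suppose that
\begin{enumerate}
\item[(a)] every factor is compressed in at least one direction, and
\item[(b)] for every $j$, at most one of the factors compressed only in direction $j$ has $y_{ij}>0$.
\end{enumerate}
Then $\tau(x,y)<\sum_jx_j$.
\end{theorem}

\subsection{Variable elimination via table products}

\begin{definition}[Split]
A \emph{split} of $\bm X$ in $\HH$ consists of a partition of $U(\bm X)$ into possibly empty sets $\bm G,\bm B_1,\dots,\bm B_c$, together with \emph{scopes} $\bm Z_1,\dots,\bm Z_m\subseteq U(\bm X)$. Each hyperedge in $\partial(\bm X)$ must lie in a scope, and so must $U(\bm X)\setminus\bm X$. To keep the number of splits finite we require $1\le c,m\le2^{|\VV|+1}$. The \emph{cost} of the split under $h$ is
\[
h(\bm G)+\tau(x,y),\qquad\text{where}\quad x_j=h(\bm B_j|\bm G),\quad y_{ij}=h(\bm Z_i\cap\bm B_j|\bm G).
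\]
\end{definition}
As in~\cite{AHS}, the variables of $\bm G$ are group-by variables: we solve one product for each of their values.

\subsection{The width}

\begin{definition}[$\tau$-submodular width]
Let $\ETP_i^\sigma$ be the least cost of a split of $\bm X_i$ in $\HH_i^\sigma$. Then
\[
\tsubw(\HH)=\max_{h\in\ED}\ \min_\sigma\ \max_i\ \ETP_i^\sigma .
\]
\end{definition}
The outer maximum is attained, by Lemma~\ref{lem:robust} and compactness. To prove $\tsubw(\HH)<t$, it therefore suffices to give, for each $h$, an order whose steps all cost less than $t$.

\begin{proposition}\label{prop:compare}
We have $\ETP_i^\sigma\le\min(h(U_i^\sigma),\EMM_i^\sigma)$, even if $\omega^\square$ is replaced by $\romega$ in Eq.~\eqref{eq:mm}. Moreover, $1\le\tsubw(\HH)\le\osubw(\HH)$.
\end{proposition}
\begin{proof}
The split with $\bm G=\emptyset$ and $\bm B_1=\bm Z_1=U_i^\sigma$ costs $h(U_i^\sigma)$. For a term~\eqref{eq:mm}, take the blocks $\bm X_i,\bm Y,\bm Z$ and the scopes $\bm G\bm Y\bm Z$, $\bm G\bm X_i\bm Z$, $\bm G\bm X_i\bm Y$, and apply Proposition~\ref{prop:basic}. Finally, every split costs at least $1$ under the polymatroid that equals $1$ on all nonempty sets.
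\end{proof}

\section{The $\tau$-Submodular Width for Classes of Queries}\label{sec:examples}

\subsection{Arbitrary queries}

\begin{theorem}\label{thm:agm}
If $\rho^*(\HH)>1$, then $\tsubw(\HH)<\rho^*(\HH)$.
\end{theorem}

The proof examines the equality case of the AGM bound. That equality forces a product structure is known for the related inequalities of Finner and Shearer~\cite{Finner,EFKY}. We prove a version that uses only the statistics of single atoms, because it will also serve for counting.

A \emph{local polymatroid} is a function $g$ on the subsets of hyperedges such that, for each $\bm Z\in\EE$, its restriction to $2^{\bm Z}$ is a polymatroid with $g(\bm Z)\le1$. For a variable $X$ and a set $\bm E\not\ni X$, put
\[
a(X|\bm E)=\min_{\bm Z\in\EE,\ X\in\bm Z}g(X|\bm E\cap\bm Z).
\]
For a linear order $\pi$ of $\VV$, let $a_\pi(X)=a(X|\bm E)$, where $\bm E$ is the set of predecessors of $X$. Let $a_\pi(\bm S)=\sum_{X\in\bm S}a_\pi(X)$. Thus $a_\pi(\VV)$ measures the cost of nested loops in the order $\pi$.

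\begin{lemma}\label{lem:dichotomy}
Let $\rho^*>1$, let $g$ be a local polymatroid, and let $\bm G=\{X:g(X)=0\}$. Then one of the following holds.
\begin{enumerate}
\item[(i)] Some order $\pi$ has $a_\pi(\VV)<\rho^*$.
\item[(ii)] There is a partition $\bm B_1,\dots,\bm B_c$ of $\VV\setminus\bm G$ into subsets of hyperedges such that the shape $x_j=g(\bm B_j)$, $y_{\bm Zj}=g(\bm Z\cap\bm B_j)$, with one factor for each $\bm Z\in\EE$, has $\tau(x,y)<\rho^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda$ be an optimal fractional edge cover, with support $\EE^+$. The chain rule gives $a_\pi(\bm Z)\le g(\bm Z)\le1$ for all $\bm Z\in\EE$. Hence
\[
a_\pi(\VV)\le\sum_{\bm Z}\lambda_{\bm Z}\,a_\pi(\bm Z)\le\rho^*.
\]
Suppose (i) fails, so that equality holds for every $\pi$. This has two consequences.
\begin{enumerate}
\item[(A)] For $\bm Z\in\EE^+$ we have $a_\pi(\bm Z)=g(\bm Z)=1$. Therefore $a(X|\bm E)=g(X|\bm E\cap\bm Z)$ for every $X\in\bm Z$ and every $\bm E\not\ni X$.
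\item[(B)] For $X\notin\bm G$ we have $\sum_{\bm Z\ni X}\lambda_{\bm Z}=1$. To see this, put $X$ first, so that $a_\pi(X)>0$.
\end{enumerate}
Put two variables of $\VV\setminus\bm G$ in the same block if they lie in the same members of $\EE^+$. Fix $X\in\bm B_j$, and let $\bm I$ be the intersection of the members of $\EE^+$ that contain $X$. By (B), a variable of $\bm I\setminus\bm G$ lies in no further member of $\EE^+$. Thus $\bm B_j\subseteq\bm I\subseteq\bm B_j\bm G$.

By (A), intersecting $\bm E$ with a member of $\EE^+$ that contains $X$ does not change $a(X|\bm E)$. Doing so for all these members gives
\[
a(X|\bm E)=g(X|\bm E\cap\bm I)=g(X|\bm E\cap\bm B_j).
\]
The last step holds because variables of value zero do not affect a polymatroid. For $X\in\bm G$ we have $a(X|\bm E)=0$. Consequently, if $\pi$ starts with the set $\bm S$, then
\begin{equation}\label{eq:blocks}
a_\pi(\bm S)=\sum_jg(\bm S\cap\bm B_j).
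\end{equation}

Taking $\bm S=\VV$ gives $\sum_jx_j=\rho^*$. Taking $\bm S=\bm Z\in\EE$ gives $\sum_jy_{\bm Zj}\le1$, with equality on $\EE^+$. By (B) and $\rho^*>1$, each $\bm B_j$ is disjoint from some member of $\EE^+$. Hence $0<x_j\le\rho^*-1$, and so $c\ge2$.

For every hyperedge, $\sum_j(x_j-y_{\bm Zj})\ge\rho^*-1>0$, so its factor is compressed in some direction. If it is compressed only in direction $j$, then $x_j-y_{\bm Zj}\ge\rho^*-1\ge x_j$, which forces $y_{\bm Zj}=0$. Theorem~\ref{thm:compress} now gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agm}]
Fix $h\in\ED$, apply the lemma to its restriction, and eliminate $\VV$ in one step. In case (i), submodularity gives $h(\VV)\le a_\pi(\VV)<\rho^*$. In case (ii), use the split $\bm G,\bm B_1,\dots,\bm B_c$ with the hyperedges as scopes. Since $h(\bm G)=0$, its cost is $\tau(x,y)<\rho^*$.
\end{proof}

\subsection{Separations from the $\omega$-submodular width}
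The following statements are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:covered}
If $\HH$ is 3-covered and $\rho^*>1$, then $\tsubw(\HH)<\osubw(\HH)=\rho^*$. In particular, $\tsubw(Q_m)<\osubw(Q_m)=2$ for all $m\ge3$.
\end{proposition}

The next separation uses only binary relations. For $k\ge4$, obtain the graph $\mathcal K_k$ from a $k$-clique as follows: for each triple of its vertices, add $2k$ new vertices adjacent to exactly that triple.

\begin{proposition}\label{prop:chordal}
Every chordal graph $\HH$ whose largest clique has $k\ge3$ vertices satisfies $\tsubw(\HH)<\subw(\HH)=k/2$. For $k\geq 4$, the graph $\mathcal K_k$ is such a graph, and $\osubw(\mathcal K_k)=k/2$.
\end{proposition}

The 3-pyramid has the hyperedges $\{X_1,X_2,X_3\}$ and $\{Y,X_i\}$ for $i\in[3]$. Its $\omega$-submodular width is $2-1/\omega$~\cite{AHS}, which is $14/9$ at $\omega=9/4$. Here the gain comes from rectangular MM.

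\begin{proposition}\label{prop:pyramid}
The 3-pyramid has $\tsubw\le(8+2\sqrt2)/7<1.547$.
\end{proposition}

\section{Algorithm for Compressed Table Products}\label{sec:products}

We prove Theorem~\ref{thm:compress} by induction, using the following normal form.

\begin{definition}
Let $c\ge2$, $m\ge0$ and $C\ge1$ be constants, and let $d\ge2$ be real. A \emph{$(c,m,C)$-instance with ratio $d$} is a table product with bounds $M_1,\dots,M_c\in[d,d^C]$ such that $|P_j|\le M_j$ and $n_{ij}\le M_j$. A factor is \emph{$d$-compressed} in direction $j$ if $n_{ij}\le M_j/d$. The factors are
\begin{itemize}
\item \emph{anchors} $S_1,\dots,S_c$, where $S_j$ is $d$-compressed in direction $j$, and
\item \emph{links} $H_1,\dots,H_m$, each $d$-compressed in at least two directions.
\end{itemize}
The \emph{volume} is $V=\prod_jM_j$. Entries have $O(\log d)$ bits. A missing anchor is taken to be the constant $1$.
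\end{definition}

\begin{proposition}\label{prop:normal}
There is $\gamma=\gamma(c,m,C)\in(0,1]$ such that every $(c,m,C)$-instance with ratio $d$ can be solved in time $O(V/d^\gamma)$. For $m=0$ one can take $\gamma=\alpha_c$.
\end{proposition}

We will often fill a new table with zeros, copies of old entries, or products of entries of different old tables. By the chain rule for derivatives, the old marginals are then recovered from the new ones in time linear in the table sizes. We use this without further comment.

\begin{proof}[Proof of Theorem~\ref{thm:compress} from Proposition~\ref{prop:normal}]
Let $\delta$ be the least of the $x_j$ and the positive differences $x_j-y_{ij}$. Put $d=N^\delta$, $M_j=N^{x_j}$ and $C=\max_jx_j/\delta$. Multiply the factors compressed only in direction $j$ into one factor $S_j$, which uses the identity map in the other directions. By (b), at most one of them depends on $p_j$. So $S_j$ is $d$-compressed in direction $j$ and has at most $V/d$ entries. The remaining factors are links. Finally, every $M_j$ and every table size is at most $V/d$, so $\tau(x,y)\le\sum_jx_j-\delta\gamma$.
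\end{proof}

In the rest of the section we assume that $d$ exceeds a sufficiently large constant. Otherwise $V=O(1)$.

\subsection{Instances without links}
Let $m=0$ and $n=\lfloor d\rfloor$. In direction $j$, cut each fiber of the map of $S_j$ into chunks of size at most $n$. There are at most $M_j/n+M_j/d=O(M_j/n)$ chunks. Pad them to size $n$ with dummy elements.

A choice of one chunk per direction is a box $[n]^c$ on which $S_j$ does not depend on coordinate $j$. Write $S_j$ as an array in the other coordinates, with zeros wherever one of them is a dummy. The contribution of the box to each marginal is then a product as in Theorem~\ref{thm:wise}, in which we ignore outputs with a dummy coordinate. There are $O(V/n^c)$ boxes, so the time is $O(V/d^{\alpha_c})$. The value is the inner product of any table with its marginal.

\subsection{Shy partitions}
The next lemma is a form of the shy hash functions of Bringmann and Gorbachev, and its proof follows their window construction~\cite[Section 4]{BG}. We need it with an arbitrarily small exponent $\theta$ and with a prescribed class size.

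\begin{lemma}\label{lem:shy}
Let $0<\theta\le1$ and $q=\lceil2^{4/\theta}\rceil$. Let $B\ge2$ be a power of two, and let $\beta\le B^{\theta/2}$ be a positive integer. There are a set $J$ with $|J|\le B^q$, a partition of $[B]\times J$ into classes of exactly $\beta$ cells, and sets $D_j\subseteq[B]$ of size at most $B^\theta$, such that
\[
(b,j)\ne(b',j')\text{ are in the same class}\quad\Longrightarrow\quad b'\in D_j.
\]
The partition can be computed in time $\tilde O(B^{q+1})$.
\end{lemma}
\begin{proof}
Let $B=2^k$, and identify $[B]$ with $\{0,1\}^k$. Greedily choose $\beta$ words in $[q]^k$, any two of which agree in fewer than $\theta k/2$ positions. Each chosen word excludes at most $2^kq^{k-\theta k/2}\le q^k/B$ words, so the choice succeeds.

An element $j\in J$ consists of a chosen word $w$ and a $k\times q$ bit matrix whose positions $(i,w_i)$ are blank. Thus $|J|=\beta B^{q-1}$. The cell $(b,j)$ completes the matrix by writing $b_i$ at $(i,w_i)$. Two cells are in the same class if they give the same matrix. Each class has one cell per chosen word.

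Let $(b',j')$ be another cell in the class of $(b,j)$, with word $w'\ne w$. Then $j$ and $w'$ determine $b'_i$ wherever $w'_i\ne w_i$. Given $j$, this leaves at most $\beta2^{\theta k/2}\le B^\theta$ possibilities for $b'$. The time bound covers the greedy search and the enumeration of all cells.
\end{proof}

\subsection{Setting up the induction}
Let $m\ge1$, and assume Proposition~\ref{prop:normal} for $m-1$ links and all $C$. Rename the directions so that $H_m$ is $d$-compressed in directions $1$ and $2$. Put $M=M_1$. We may assume $P_1\neq\emptyset$.

\paragraph{Constants.}
Put $\theta=1/(4C)$, $q=\lceil2^{4/\theta}\rceil$, $L^*=\lceil8qC\rceil$ and $\gamma^*=\gamma(c,m-1,4C+4)$. Define $0<\eps_0<\dots<\eps_{L^*}$ from the top down:
\begin{equation}\label{eq:eps}
\eps_{L^*}=\min\Bigl(\frac{\gamma^*}8,\frac\theta{16q}\Bigr),\qquad
\eps_{r-1}=\frac{\eps_r\gamma_r}{12},
\end{equation}
where $C_r=(2C+2)/\eps_r$ and $\gamma_r=\min(\alpha_{c+1},\gamma(c,m-1,C_r))$. We will show that $\gamma(c,m,C)=\eps_0$ works. Call a computation \emph{fast} if it takes time $O(V/d^{\eps_0})$. Since $V\ge Md$, time $\tilde O(M\sqrt d)$ is fast. This covers all the bookkeeping below.

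\paragraph{Addresses.}
Let $B$ be the largest power of two with $B^q\le d^{1/4}$, so that $B\ge d^{1/(8q)}$. Cut the fibers of the map of $S_1$ in direction $1$ into chunks of size at most $d$. This can be done with $n\le3M/d\le d^C$ chunks. Put $L=\lfloor\log_Bn\rfloor\le L^*$. Give the chunks distinct \emph{addresses} $(a_0,a_1,\dots,a_L)$ in
\[
A=\bigl[\lceil n/B^L\rceil\bigr]\times[B]^L.
\]
The digit $a_0$ takes at most $B$ values, and $|A|\le2n\le6M/d$.

\paragraph{Edge lists.}
An \emph{edge} is a pair $(p,p')\in P_1\times P_1$. Its \emph{left end} is the address of the chunk containing $p$. Its \emph{right end} is the image of $p'$ under the map of $H_m$. There are at most $M/d$ possible right ends.

For $z\in P_2\times\dots\times P_c$, let $\mathsf S(p,z)$ be the product of the anchors at $(p,z)$, and let $\mathsf H(p,z)$ be the product of the links. For a list $E$ of edges, with repetitions allowed, put
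\[
\Phi(E)=\sum_{(p,p')\in E}\ \sum_z\mathsf S(p,z)\,\mathsf H(p',z).
\]
This is a table product with the original tables and with first direction $E$. Our task is to solve $\Phi(E_0)$, where $E_0=\{(p,p):p\in P_1\}$.

\begin{claim}[Merging]\label{clm:merge}
Suppose that $E$ has at most $6Md^{\eps_{L^*}}$ edges, and at most $M/d^{1/4}$ distinct pairs of ends. Then $\Phi(E)$ can be solved fast.
\end{claim}
\begin{proof}
The product $S_1H_m$ depends on an edge only through its pair of ends. Tabulate it as a function of this pair and $z$, which takes at most $V/d^{1/4}$ entries. Use it as the anchor in direction $1$, with bound $6Md^{\eps_{L^*}}\le d^{C+1}$. We obtain a $(c,m-1,4C+4)$-instance with ratio $d^{1/4}$. By induction it is solved in time $O(Vd^{\eps_{L^*}-\gamma^*/4})$, which is fast by Eq.~\eqref{eq:eps}.
\end{proof}

We construct lists $E_1,\dots,E_L$ with two invariants, both of which hold for $E_0$.
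\begin{enumerate}
\item[(I1)] Every address is the left end of at most $d^{1+\eps_r}$ edges of $E_r$.
\item[(I2)] Among the edges of $E_r$ with a given right end, the digits $(a_1,\dots,a_r)$ of the left end take at most $B^{\theta r}$ values.
\end{enumerate}

\subsection{One round of alignment}
Let $1\le r\le L$ and write $\eps=\eps_{r-1}$. By (I1), the list $E_{r-1}$ has at most $6Md^\eps$ edges. Put $\beta=\lceil d^{\eps_r/2}\rceil$. By Eq.~\eqref{eq:eps} we have $\beta\le B^{\theta/2}$, so Lemma~\ref{lem:shy} applies and gives $|J|\le d^{1/4}$.

\paragraph{Step 1: Parallel edges.}
Move an edge to a list $E^{\rm par}$ if at least $\sqrt d$ edges have its pair of ends. This list has at most $6Md^{\eps-1/2}\le M/d^{1/4}$ distinct pairs of ends. By Claim~\ref{clm:merge}, $\Phi(E^{\rm par})$ is solved fast.

\paragraph{Step 2: Balanced labels.}
We give each right end a \emph{label} in $J$. Let $n_{aj}$ count the remaining edges whose left end is $a$ and whose right end has label $j$. Label the right ends one at a time. Each time, choose the label that creates the fewest pairs of edges with a common left end, different right ends and equal labels. By averaging, at most a $1/|J|$ fraction of the pairs with a common left end and different right ends get equal labels. With counters $n_{aj}$, this takes time $O(Md^\eps|J|)$. Adding the pairs that share both ends, we get
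\[
\sum_{a,j}n_{aj}^2\le\frac{|A|d^{2+2\eps}}{|J|}+|A|d^{1+\eps}\sqrt d\le\frac{2|A|d^{2+2\eps}}{|J|}.
\]
Put $\ell=\lceil d^{1+3\eps}/|J|\rceil$. Whenever $n_{aj}>\ell$, move all these $n_{aj}$ edges to a list $E^{\rm over}$. Then
\[
|E^{\rm over}|\le\frac1\ell\sum_{a,j}n_{aj}^2\le2|A|d^{1-\eps}\le12Md^{-\eps}.
\]
So $\Phi(E^{\rm over})$ is solved fast by enumeration. Let $E'$ be the list of edges that remain.

\paragraph{Step 3: Buckets.}
A \emph{slot} is a triple $(a,j,i)\in A\times J\times[\ell]$. Put the edges of $E'$ with left end $a$ and label $j$ into distinct slots $(a,j,i)$. The number of slots is
\[
|A||J|\ell\le M':=12Md^{3\eps}.
\]
The \emph{key} of a slot consists of the digits of $a$ other than $a_r$, and the class of the cell $(a_r,j)$. Its \emph{bucket} consists of its key and $i$. A bucket has exactly $\beta$ slots, one for each cell of the class. There are at most $M'/\beta$ buckets and at most $M'/(\ell\beta)$ keys.

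For a bucket $t$, define
\[
T_{\mathsf S}(t,z)=\sum_{(p,p')\in t}\mathsf S(p,z),\qquad
T_{\mathsf H}(t,z)=\sum_{(p,p')\in t}\mathsf H(p',z),\qquad
\Psi=\sum_{t,z}T_{\mathsf S}(t,z)\,T_{\mathsf H}(t,z).
\]
For every ordered pair of edges $e_1=(p_1,p_1')$ and $e_2=(p_2,p_2')$ in different slots of one bucket, put the edge $(p_1,p_2')$ into $E_r$. Expanding $\Psi$ gives $\Psi=\Phi(E')+\Phi(E_r)$. Therefore
\begin{equation}\label{eq:round}
\Phi(E_{r-1})=\Phi(E^{\rm par})+\Phi(E^{\rm over})+\Psi-\Phi(E_r).
\end{equation}
This is an identity of polynomials in the table entries, so it also holds for the marginals.

\begin{claim}
The list $E_r$ satisfies (I1) and (I2).
\end{claim}
\begin{proof}
Each edge plays the role of $e_1$ fewer than $\beta$ times. So an address is the left end of at most $\beta d^{1+\eps}\le d^{1+\eps_r}$ new edges, which is (I1).

For (I2), consider the new edge made from $e_1$ and $e_2$. Its right end $v$ is that of $e_2$; let $j$ be the label of $v$. Its left end is that of $e_1$. Since the two edges have the same key, their left ends have the same digits $a_1,\dots,a_{r-1}$. By (I2) for $E_{r-1}$, these digits take at most $B^{\theta(r-1)}$ values once $v$ is fixed. The two edges occupy distinct cells of one class, so the digit $a_r$ of $e_1$ lies in $D_j$. This contributes a factor of at most $B^\theta$.
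\end{proof}

\begin{claim}\label{clm:psi}
The value and the marginals of $\Psi$ can be computed fast.
\end{claim}
\begin{proof}
Let $t(e)$ be the bucket of the edge $e$. For a table $T$ indexed by buckets and by $z$, consider the table products
\[
\Psi_{\mathsf S}(T)=\sum_{e=(p,p')\in E'}\sum_z\mathsf S(p,z)\,T(t(e),z),\qquad
\Psi_{\mathsf H}(T)=\sum_{e=(p,p')\in E'}\sum_z\mathsf H(p',z)\,T(t(e),z).
\]
Whatever the entries of $T$, its marginal is $T_{\mathsf S}$ in the first product and $T_{\mathsf H}$ in the second. Once these are known, $\Psi_{\mathsf S}(T_{\mathsf H})$ gives the value of $\Psi$ and its marginals for the anchors. Likewise, $\Psi_{\mathsf H}(T_{\mathsf S})$ gives its marginals for the links. So it suffices to solve each product twice.

\emph{The product $\Psi_{\mathsf H}$.} Use the bound $M'\le d^{C+1}\le\beta^{C_r}$ in direction $1$. The factor $T$ is $\beta$-compressed in that direction, and we make it the first anchor. The original anchors are absent, so $H_m$ can serve as the anchor in direction $2$. This is a $(c,m-1,C_r)$-instance with ratio $\beta$. By induction it is solved in time $O(Vd^{3\eps}/\beta^{\gamma_r})$.

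\emph{The product $\Psi_{\mathsf S}$.} Treat each key separately. Its slots form a grid $[\ell]\times[\beta]$, whose coordinates are the number $i$ and the cell. Regard these as two directions, next to $P_2,\dots,P_c$.
\begin{itemize}
\item The key and the cell determine the address, so $S_1$ does not depend on $i$. At an unused address, set it to zero.
\item The key and $i$ determine the bucket, so $T$ does not depend on the cell.
\item For $j\ge2$, the factor $S_j$ is still $d$-compressed in $P_j$. Let it depend on the slot, and set it to zero at empty slots.
\end{itemize}
Since $c\ge2$, empty slots contribute nothing. Since $\beta\le\min(\ell,d)$ and $\ell\le d^{C+1}$, we have a $(c+1,0,C_r)$-instance with ratio $\beta$ and volume $\ell\beta V/M$. Its tables have at most $\ell V/M$ entries each. By the case without links, all keys together take time
\[
O\Bigl(\frac{M'}{\ell\beta}\cdot\frac{\ell\beta V}{M}\cdot\beta^{-\alpha_{c+1}}\Bigr)=O(Vd^{3\eps}/\beta^{\gamma_r}).
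\]
By Eq.~\eqref{eq:eps} we have $\beta^{\gamma_r}\ge d^{6\eps}$, so both computations are fast.
\end{proof}

\subsection{Completing the induction}
Apply Eq.~\eqref{eq:round} for $r=1,\dots,L$. This writes $\Phi(E_0)$ as a signed sum of $\Phi(E_L)$ and $3L=O(1)$ terms that are solved fast. By (I1), the list $E_L$ has at most $6Md^{\eps_{L^*}}$ edges. By (I2), each right end occurs with at most
\[
B\cdot B^{\theta L}\le d^{1/4}\cdot d^{C\theta}=d^{1/2}
\]
left ends. So $E_L$ has at most $M/d^{1/2}$ distinct pairs of ends, and Claim~\ref{clm:merge} applies. The recursion has constant depth and all ratios are $d^{\Omega(1)}$, so all integers keep logarithmic length. This proves Proposition~\ref{prop:normal}, and with it Theorem~\ref{thm:compress}.\qed

\section{Algorithm for Answering Queries in $\tau$-Submodular Width Time}\label{sec:algo}

\begin{theorem}\label{thm:main}
For every Boolean conjunctive query $Q$ and every $\eps>0$, there is a deterministic algorithm that answers $Q$ in time $O(N^{\tsubw(Q)+\eps})$.
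\end{theorem}

The algorithm of~\cite{AHS} is derived from linear programs, which is possible because $\omega^\square$ is piecewise linear. We have no such description of $\tau$. Instead, we partition the data until each part is described by an approximate polymatroid, and then choose a plan for that part. The partitioning is due to Marx~\cite{Marx}. We use it in the form given by Abo Khamis and Chen~\cite{Guanaco}, and include a proof for completeness.

\subsection{Uniform configurations}
A \emph{configuration} is a family $\RR\supseteq\EE$ of variable sets, closed under subsets, with a relation $F_{\bm S}$ for each $\bm S\in\RR$. Its \emph{answers} are the assignments to $\VV$ that satisfy all these relations. For $\bm S\subseteq\bm T\in\RR$, let $\deg(\bm T|\bm S)$ be the largest number of tuples of $F_{\bm T}$ that agree on $\bm S$. The configuration is \emph{$\eta$-uniform} if its relations are nonempty and, for all such pairs,
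\[
\pi_{\bm S}F_{\bm T}=F_{\bm S}\qquad\text{and}\qquad\deg(\bm T|\bm S)\le N^\eta|F_{\bm T}|/|F_{\bm S}|.
\]
It is \emph{$W$-saturated} if $|F_{\bm S}|\deg(\bm T|\bm S\cap\bm T)>N^W$ whenever $\bm S,\bm T\in\RR$ and $\bm S\bm T\notin\RR$.

\begin{lemma}\label{lem:uniform}
Fix $W\ge1$ and $\eta>0$. In time $\tilde O(N^W)$ we can compute $O(1)$ configurations whose answer sets partition the satisfying assignments of $Q$. They are $\eta$-uniform and $W$-saturated, and their relations have size at most $N^W$. If saturation is not required, then time $\tilde O(N)$ suffices, and $\RR$ consists of the subsets of hyperedges.
\end{lemma}
\begin{proof}
Start with the subsets of hyperedges, and let $F_{\bm S}$ be the intersection of the projections of the atoms containing $\bm S$. Repeat the following steps.
\begin{enumerate}
\item Delete tuples that violate a condition $\pi_{\bm S}F_{\bm T}=F_{\bm S}$, until none is left. With a count of extensions for each tuple, this takes near-linear time. Discard the configuration if its relations become empty.
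\item If a pair $\bm S\subseteq\bm T$ violates the degree condition, split $F_{\bm S}$ in two. The light part holds the tuples with at most $N^{\eta/2}|F_{\bm T}|/|F_{\bm S}|$ extensions in $F_{\bm T}$, and the heavy part holds the rest. Recurse on both parts.
\item Otherwise, if a pair $\bm S,\bm T$ violates saturation, compute $F_{\bm S}\bowtie F_{\bm T}$. Add the missing subsets of $\bm S\bm T$ to $\RR$, with the projections of this join as their relations. If no pair violates saturation, stop.
\end{enumerate}
Steps 1 and 3 preserve the answers, and step 2 partitions them. Deletions never increase a degree. After step 2 and the following deletions, $\deg(\bm T|\bm S)$ has dropped by a factor $N^{\eta/2}$ in the light part. In the heavy part, $\deg(\bm S|\emptyset)=|F_{\bm S}|$ has dropped by that factor. All degrees lie in $[1,N^W]$, and step 3 occurs at most $2^{|\VV|}$ times on a branch. So the recursion has constant depth. For the last statement, omit step 3.
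\end{proof}

\subsection{Evaluating a Boolean query}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=\tsubw(Q)\ge1$ and $W=w+\eps/2$. Let $K$ bound $c(m+1)$ over all splits, and put $\zeta=\eps/(6K+4)$. Choose a finite set $\mathcal N\subseteq\ED$ such that every member of $\ED$ is at distance less than $\zeta$ from $\mathcal N$, in the maximum norm. For each $h\in\mathcal N$, fix an elimination order and splits of cost at most $w$.

Consider the monotone functions $g:2^\VV\to[0,W]$ with $g(\emptyset)=0$, with $g\le1$ on $\EE$, and with
\begin{equation}\label{eq:approx}
g(\bm S\bm T)\le g(\bm S)+g(\bm T)-g(\bm S\cap\bm T)+\eta\qquad\text{for all }\bm S,\bm T.
\end{equation}
As $\eta$ decreases to zero, these functions form nested compact sets whose intersection lies in $\ED$. We can therefore fix $\eta\in(0,\zeta]$ such that each of them is at distance less than $\zeta$ from $\mathcal N$. All these choices depend only on $Q$ and $\eps$.

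\emph{Choosing a plan.} Apply Lemma~\ref{lem:uniform} and consider one configuration. Put $g(\bm S)=\log_N|F_{\bm S}|$ for $\bm S\in\RR$, and $g(\bm S)=W$ otherwise. This function is monotone, vanishes at $\emptyset$, and is at most $1$ on $\EE$. If $\bm S$ or $\bm T$ is outside $\RR$, then Eq.~\eqref{eq:approx} follows from monotonicity. If both are in $\RR$, then
\[
N^{g(\bm S\bm T)}\le|F_{\bm S}|\deg(\bm T|\bm S\cap\bm T).
\]
Indeed, this holds by the projection condition if $\bm S\bm T\in\RR$, and by saturation if not. Uniformity then gives Eq.~\eqref{eq:approx}. Hence some $h\in\mathcal N$ is within $\zeta$ of $g$, and we follow its plan.

\emph{Executing a step.} We keep one current relation for each hyperedge, starting with the input relations. Suppose that $\bm X$ is eliminated using a split with parts $\bm G,\bm B_1,\dots,\bm B_c$ and shape $(x,y)$. Since $\tau(x,y)\ge x_j$, we have $h(\bm G\bm B_j)\le w$. Thus $g(\bm G\bm B_j)<W$, and so $\bm G\bm B_j\in\RR$.

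For each $u\in F_{\bm G}$, build a table product as follows. The direction $P_j$ is the set of extensions of $u$ in $F_{\bm G\bm B_j}$. The map $f_{ij}$ is the projection onto $\bm Z_i\cap\bm B_j$, with its image numbered consecutively. An entry of table $i$ is $1$ if, together with $u$, it satisfies the current relations on all hyperedges of $\partial(\bm X)$ inside $\bm Z_i$. Otherwise it is $0$. By uniformity,
\[
|F_{\bm G}|\le N^{h(\bm G)+\zeta},\qquad|P_j|\le N^{x_j+3\zeta},\qquad n_{ij}\le N^{y_{ij}+3\zeta}.
\]
By Lemma~\ref{lem:robust}, all these products can be built and solved in time
\[
\tilde O\bigl(N^{h(\bm G)+\zeta}\cdot N^{\tau(x,y)+\zeta+3K\zeta}\bigr)\le\tilde O(N^{w+\eps/2}).
\]
Take a scope that contains $U(\bm X)\setminus\bm X$. Select the entries at which both its table and its marginal are nonzero. Combine them with $u$ and project onto $U(\bm X)\setminus\bm X$. The union over all $u$ is the relation of the new hyperedge. If that hyperedge is already present, intersect the two relations.

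\emph{Correctness.} The entries are $0$ or $1$, so a selected entry has a witness in $\prod_jP_j$ that satisfies all relations on $\partial(\bm X)$. Conversely, every such witness yields a selected entry. Moreover, an answer of the configuration projects to some $u\in F_{\bm G}$ and to a point of the corresponding $\prod_jP_j$. Two invariants follow:
\begin{itemize}
\item every assignment that satisfies the current relations extends to a satisfying assignment of $Q$;
\item the projection of every answer of the configuration satisfies the current relations.
\end{itemize}
After the last step, a nullary relation remains. We return true if it is nonempty for some configuration. The first invariant gives soundness. The second gives completeness, because every satisfying assignment is an answer of some configuration.
\end{proof}

\subsection{Counting below the AGM exponent}

\begin{theorem}\label{thm:count}
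For every query $Q$ with $\rho^*(Q)>1$ there is $\eps>0$ such that the satisfying assignments of $Q$ can be counted deterministically in time $O(N^{\rho^*(Q)-\eps})$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:uniform} without saturation, with $\eta$ chosen below. The answers of a configuration are then exactly the join of its relations $F_{\bm Z}$, $\bm Z\in\EE$. It suffices to count each of these joins and add the results.

Let $g$ be a local polymatroid. Suppose that $\eta\le\zeta$ and that the \emph{profile} $\bm S\mapsto\log_N|F_{\bm S}|$ is within $\zeta$ of $g$. Apply Lemma~\ref{lem:dichotomy} to $g$.

In case (i), run nested loops in the order $\pi$. For a variable $X$ with predecessors $\bm E$, take a hyperedge $\bm Z$ that attains $a(X|\bm E)$. Loop over the values of $X$ that extend the current assignment in $F_{(\bm E\cap\bm Z)\cup\{X\}}$. There are at most $N^{a_\pi(X)+3\zeta}$ of them. Test each complete assignment against all $F_{\bm Z}$. The loops take time $\tilde O(N^{a_\pi(\VV)+3|\VV|\zeta})$.

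In case (ii), loop over the at most $N^{|\VV|\zeta}$ tuples in $\prod_{X\in\bm G}F_{\{X\}}$. For each of them, the count is the value of a table product with directions $F_{\bm B_j}$ and the indicators of the $F_{\bm Z}$ as factors. By Lemma~\ref{lem:robust}, this takes total time $\tilde O(N^{\tau(x,y)+O(\zeta)})$.

Thus each $g$ has a radius $\zeta_g>0$ for which the exponent is below $\rho^*$. The local polymatroids form a compact set, so finitely many of the open balls with these radii cover it. Profiles are monotone, take values in $[0,1]$, and satisfy Eq.~\eqref{eq:approx} inside each hyperedge. By the compactness argument used above, they all lie in these balls once $\eta$ is small enough. Choose such an $\eta$ below all the finitely many radii. The largest of the corresponding exponents is below $\rho^*$, and so is the exponent $1$ of the partitioning.
\end{proof}

\section{Related Work}\label{sec:related}
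Elimination orders that remove several variables at once, group-by variables, and the max--min--max form of our width come from~\cite{AHS}. Truncating the size profile to obtain a polymatroid appears in~\cite{Marx,Jaguar,Guanaco}, and~\cite{Guanaco} suggests its algorithm as a basis for algebraic methods. Recent work also studies variants of the submodular width and separates them from it~\cite{LMS,BGsep}. We keep the usual polymatroids and change the cost of a step, and we make no comparison with those variants.

The closest algorithms are those for hypercliques and higher-dimensional matrix products~\cite{Fischer,ALPPW,CIMY,BG}. We take from them the use of a bucketed sum with a structured correction, and we take shy hashing from~\cite{BG}. Related earlier ideas are Pan's trilinear aggregation~\cite{Pan}, decompositions into induced matchings~\cite{AMS}, and coded caching~\cite{MN}. What Section~\ref{sec:products} adds is the repeated correction that aligns two unrelated maps digit by digit, and the induction that uses a table's second compressed direction.

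For hyperclique queries, an exponent below $\rho^*$ was already known, and~\cite{BG} also lists the answers. Special-purpose algorithms give further improvements for thin matrix products~\cite{AV} and for cliques~\cite{VZ}. We claim no improvement on those problems.

\section{Conclusion}\label{sec:conclusion}
Replacing matrix products by table products gives an exponent that is at most the $\omega$-submodular width for every Boolean conjunctive query. It is strictly below the AGM exponent unless one atom contains all variables. Any better algorithm for table products carries over to queries through Theorem~\ref{thm:main}.

The savings given by Eq.~\eqref{eq:eps} shrink rapidly with the number of atoms, and it would be useful to obtain reasonable constants. The main open problem is to remove condition (b) from Theorem~\ref{thm:compress}. Its first excluded case is the product of a sparse matrix with a dense one, which arises in the usual algorithms for long cycles. We do not know whether $\tsubw(Q)<\subw(Q)$ for every cyclic query.

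\appendix
\section{Missing details from Section~\ref{sec:examples}}\label{app}

The number $\omega^\square(a,b,c)$ is at least the sum of any two of its arguments. Hence a term~\eqref{eq:mm} is at least
\begin{equation}\label{eq:mmlower}
\max\bigl(h(\bm G\bm X_i\bm Y),\ h(\bm G\bm X_i\bm Z),\ \tfrac23h(U_i^\sigma)\bigr).
\end{equation}
Also, no hyperedge of $\HH_i^\sigma$ meets all three of $\bm X_i,\bm Y,\bm Z$.

\begin{proof}[Proof of Proposition~\ref{prop:covered}]
By linear programming duality, there are nonnegative variable weights of total $\rho^*$ that give each hyperedge weight at most $1$. Let $h\in\ED$ be the corresponding additive function. In a 3-covered hypergraph, every order has $U_1^\sigma=\VV$, and every term~\eqref{eq:mm} for the first step has $\bm Y=\emptyset$ or $\bm Z=\emptyset$. By Eq.~\eqref{eq:mmlower}, the first step costs at least $h(\VV)=\rho^*$. Thus $\osubw=\rho^*$, and Theorem~\ref{thm:agm} gives the strict inequality.

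For $Q_m$, the atoms $R$ and $S$ form a cover, and giving each variable weight $1/m$ is dual feasible. So $\rho^*(Q_m)=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chordal}]
Fix $h\in\ED$ and eliminate the vertices one at a time in a perfect elimination order. Each $U=U_i^\sigma$ is a clique of $\HH$, so $h(U)\le\max(1,|U|/2)\le k/2$. All hyperedges that arise have at most $k-1$ vertices.

If $h(U)<k/2$, the step costs less than $k/2$. Otherwise $|U|=k$, and every $X\in U$ satisfies
\[
k/2=h(U)\le h(X)+(k-1)(1-h(X)).
\]
This gives $h(X)\le1/2$, and subadditivity forces equality. Take $\bm G=\emptyset$, the singletons of $U$ as blocks, and the $(k-1)$-subsets of $U$ as scopes. By Theorem~\ref{thm:compress}, this split costs less than $k/2$. Hence $\tsubw<k/2$.

Now let $h(\bm S)=|\bm S|/2$, and let $\bm K$ be a clique of size $k$. In any order, the first step $i$ that eliminates a vertex of $\bm K$ has $\bm K\subseteq U_i^\sigma$. Hence $\subw=k/2$.

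The graph $\mathcal K_k$ is chordal with largest clique size $k$. Let $\bm K$ be its original clique and consider the same $h$ and step $i$. There are two cases.
\begin{itemize}
\item Some triple of $\bm K$ that meets $\bm X_i$ still has all its $2k$ added vertices in $\HH_i^\sigma$. Then $|U_i^\sigma|\ge3k$, and every term~\eqref{eq:mm} is at least $k$ by Eq.~\eqref{eq:mmlower}.
\item Every such triple has lost an added vertex. Eliminating that vertex created a hyperedge containing the triple. No vertex of $\bm K$ has been eliminated since, so the triple still lies in a hyperedge. Therefore $\bm K$ cannot meet both $\bm Y$ and $\bm Z$, and every term~\eqref{eq:mm} is at least $h(\bm K)=k/2$.
\end{itemize}
Thus $\osubw(\mathcal K_k)=k/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pyramid}]
Let $s=(6-2\sqrt2)/7$, so that $0<s<1/2$ and $s^2=4(1-s)(1-2s)$. Fix $h\in\ED$. If some $h(X_i)\ge s$, then
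\[
h(\VV)\le h(X_1X_2X_3)+h(Y|X_i)\le2-s.
\]
Otherwise, eliminate $Y$ by a matrix product with group-by variable $X_1$ and outer variables $X_2,X_3$. Increasing one argument of $\romega$ by $\delta$ increases its value by at most $\delta$. So, by Proposition~\ref{prop:compare} and Theorem~\ref{thm:rect}, this step costs at most
\[
h(X_1)+\romega\bigl(1-h(X_1),s,s\bigr)\le s+\romega(1-s,s,s)\le1+s+\frac{s^2}{4(1-s)}=2-s.
\]
Eliminating the remaining variables costs at most $1$. Finally, $2-s=(8+2\sqrt2)/7$.
\end{proof}

\end{document}
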